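\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\operatorname{E}}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathbb G}
\newcommand{\1}{\mathbf 1}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\bf An Omnibus Test for Treatment Effect Heterogeneity without Common Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omnibus tests for treatment-effect heterogeneity that use machine learning rely on propensity scores that stay away from zero and one. This paper removes that requirement without asking more of the nuisance estimators. We construct a bootstrap test whose asymptotic level is controlled under arbitrary overlap and which is consistent against every fixed alternative when effects are identified. It has root-$n$ local power as soon as the effect varies over subgroups that have overlap, even if the efficiency bound for the average treatment effect is infinite. Where overlap is poor, we find the smallest detectable difference between two subgroups under prediction-risk conditions on the learners. The test attains this threshold for all rectangular subgroups at once, with no logarithmic loss and no knowledge of the overlap. The rate at which a given pattern of heterogeneity can be detected is set by the best overlap available where the effect varies.
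\end{abstract}

\section{Introduction}

Whether a policy works equally well for different groups is often asked with data in which some people are almost never treated and others almost always are. Training programs rarely enroll high earners, and physicians rarely withhold a drug from their sickest patients. Rich controls make unconfoundedness more credible, but they also make treatment easier to predict \citep{damour}. Extreme propensity scores are therefore to be expected in the applications for which machine learning (ML) is most useful.

\citet{lsv}, henceforth LSV, test whether the average effect is constant in a few covariates $X_c$ while adjusting for a large vector $X$. Their main result (Propositions 3.1 and 3.2) is that a bootstrap test based on a cross-fitted doubly robust score has asymptotic size $\alpha$ and is consistent. It requires bounded outcomes, nuisance errors of order $o_P(n^{-1/4})$, and common support: both the true and the fitted propensity score must lie in $(\epsilon,1-\epsilon)$. Even a logit model with a Gaussian regressor violates the last condition. Trimming does not repair this, because it can create heterogeneity where there is none.

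Our first result removes both common-support conditions and puts nothing in their place. Under a rate condition weaker than that of LSV, our test has asymptotic size $\alpha$ under every fixed null law. It is consistent against every fixed alternative whose propensity score lies in $(0,1)$. Its level is also controlled along arbitrary sequences of null laws, including those in which parts of the population are never treated. It has nontrivial power at distance $n^{-1/2}$ in every direction that is not constant on the region where overlap holds locally.

Our second result describes what can be detected outside that region. For a subgroup $B$, let $\omega_B$ be the largest share of $B$ that is expected to contain at most $\sqrt n$ units receiving their less likely treatment. When the learners have excess prediction risk $o_P(n^{-1/2})$, the smallest detectable difference in average effects between disjoint rectangles $B$ and $B'$ is of order $\omega_B+\omega_{B'}$. Our test attains this order for every pair. The lower bound holds alternative by alternative. It shows that the test is rate optimal against each alternative when $X_c$ has finite support, and it gives the optimal exponent in each direction when the tail index of the propensity score varies with $X_c$.

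We treat the unconfoundedness design, which is the leading case in LSV. The test costs more to compute than their quadratic form. Its uniform guarantee uses a known range for the outcome, and exact size when no subgroup has overlap uses an arbitrarily small random perturbation.

\textbf{Related Literature.} A first strand tests for systematic heterogeneity, beginning with \citet{crump08}. \citet{dukes} use contrasts over classes of subgroups. Closest to LSV are \citet{lusong} and \citet{escanciano}, who also obtain root-$n$ local power. The former assume strict overlap. The latter allows product rates and requires the unclipped score to have more than two moments. We need no moment of the inverse propensity score.

A second strand studies a single average effect under limited overlap. \citet{khantamer} show that root-$n$ estimation can fail. \citet{crump09} and \citet{li} change the target population. \citet{mawang} and \citet{dorn} keep the target and threshold the weights under tail conditions, the latter with black-box nuisance estimators. Clipping the weights and bounding the clipped part by its worst case goes back to \citet{bottou}, in the spirit of \citet{manski}; see \citet{ak} for related bias-aware inference. Our problem differs because an average effect involves every stratum, whereas two strata can refute homogeneity. We exploit this by searching over subgroups and clipping levels jointly.

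Finally, we borrow tools from two other literatures. Rectangular instruments and a small constant that guards against degenerate limits appear in \citet{as}, and penalized resampling for moment inequalities appears in \citet{bcs}. Our lower bound uses the paired random perturbations of \citet{robins} in the structure-agnostic framework of \citet{bkw} and \citet{js}. What we add there is a construction that mimics a given alternative while satisfying the conditional null exactly.

\textbf{Outline.} Section 2 explains the idea. Section 3 develops the test and establishes its size and local power. Section 4 gives the detection thresholds. Section 5 concludes. Proofs are in the Appendix.

\section{Intuition and Overview of the Test}

Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)$ the potential outcomes, and $Y=Y(D)$. The covariates $X$ contain a subvector $X_c\in\mathbb R^c$. Write
\begin{gather*}
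\mu_d(X):=\E\{Y(d)\mid X\},\qquad m_d(X):=\Pr(D=d\mid X),\qquad m:=m_1,\qquad e:=m_0\wedge m_1,\\
\delta(X):=\mu_1(X)-\mu_0(X),\qquad \delta_c(X_c):=\E\{\delta(X)\mid X_c\},\qquad \delta_0:=\E\{\delta(X)\}.
\end{gather*}
Thus $e(X)$ is the probability of the less likely treatment. We test
\[
\mathcal H_0:\ \delta_c(X_c)=\delta_0\ \text{a.s.}\qquad\text{versus}\qquad\mathcal H_1:\ \mathcal H_0\text{ is false}.
\]

To see why trimming fails, let $X=(X_c,X_0)$ consist of two independent fair signs and let $\delta(X)=X_0/4$. Then $\mathcal H_0$ holds. If overlap is poor only at $X=(1,1)$, discarding those units leaves average effects of $0$ and $-1/4$ in the two strata of $X_c$. A weight that is to preserve $\mathcal H_0$ in general must depend on $X_c$ alone.

We therefore start from weights $w(X_c)$. Multiplying the doubly robust score by $w$ gives each residual the coefficient $w(X_c)/m_d(X)$, and we cap this \emph{ratio} at one. The resulting score is bounded, so its sampling error is $O_P(n^{-1/2})$ whatever the overlap. The cap introduces a bias, but that bias has an observable bound, which we subtract. We then maximize over $w$. A larger weight amplifies the signal, and it incurs a penalty only where it exceeds the propensity score. The maximization therefore puts large weights on subgroups with good overlap and small ones elsewhere.

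\section{Testing Heterogeneity without Common Support}

\subsection{Reformulating the Null Hypothesis}

The dimension $c$ is fixed. Unless it is called fixed, the law $P$ of $(Y(0),Y(1),D,X)$ may change with $n$, and so may the dimension of $X$.

\begin{assumption}\label{a:model}
The sample $\{Y_i,D_i,X_i\}_{i=1}^n$ is iid, $(Y(0),Y(1))\perp\!\!\!\perp D\mid X$, and $Y(0),Y(1)\in[0,1]$.
\end{assumption}

A \emph{box} is a product of $c$ intervals, each of which may be open, closed, half-open, unbounded, a point, or empty. We identify a box $B$ with the event $\{X_c\in B\}$, and we write $\delta_B:=\E\{\delta(X)\mid B\}$ when $\Pr(B)>0$. Our weights are
\[
\W:=\{s\1_B:\ 0\le s\le 1/2,\ B\text{ a box}\}.
\]
Boxes form a $\pi$-system that generates the Borel sets. Hence
\[
\mathcal H_0\iff \E\{(w-w')\delta(X)\}=0\quad\text{for all }w,w'\in\W\text{ with }\E w=\E w'.
\]
With $0/0:=0$, put $\gamma_d(w):=w/(m_d\vee w)\in[0,1]$ and
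\[
V(w):=w(\mu_1-\mu_0)+\gamma_1(w)D(Y-\mu_1)-\gamma_0(w)(1-D)(Y-\mu_0).
\]
Then $\E\{V(w)\mid X\}=w\,\delta(X)$. Where $w\le e$, the score $V(w)$ is $w$ times the usual doubly robust score.

Let $\widehat m,\widehat\mu_0,\widehat\mu_1$ be functions with values in $[0,1]$, and define $\widehat m_d,\widehat e,\widehat\gamma_d,\widehat V$ from them in the same way. Expectations $\E$ always hold fitted functions fixed. The conditional bias is
\[
\beta_w:=\E\{\widehat V(w)-V(w)\mid X\}=\sum_{d=0}^1(2d-1)(\widehat\mu_d-\mu_d)\{w-m_d\widehat\gamma_d(w)\}.
\]
Here $w-m_d\widehat\gamma_d=(w-\widehat m_d)_++(\widehat m_d-m_d)\widehat\gamma_d$, and $w\le1/2$ exceeds at most one of $\widehat m_0,\widehat m_1$. Therefore
\begin{equation}\label{eq:bias}
|\beta_w|\le (w-\widehat e)_++|\widehat m-m|\sum_{d=0}^1|\widehat\mu_d-\mu_d| .
\end{equation}
The first term is observable. The second is a product of errors with no propensity score in a denominator.

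\subsection{Locally Clipped Test Statistic}

Split the sample into a fixed number of folds whose sizes differ by at most one. At each observation, use the functions fitted on the other folds. Let $\E_n$ denote the sample mean and put $\widehat C(w):=\E_n(w-\widehat e)_+$. For a function $G$ on $\W$ and $a>0$, define
\[
\widehat M_a(G):=\sup\Big\{G(w)-G(w')-a\sqrt n\,[\widehat C(w)+\widehat C(w')]:\ w,w'\in\W,\ \E_nw=\E_nw'\Big\}.
\]
Our statistic is
\[
T_n:=\widehat M_2\big(\sqrt n\,\E_n\widehat V(\cdot)\big).
\]
Half of the penalty covers the bias in \eqref{eq:bias}. The other half makes clipped comparisons asymptotically irrelevant under a fixed null law. The constraint $\E_nw=\E_nw'$ eliminates $\delta_0$, which may be impossible to estimate accurately. Boxes pick out $O(n^{2c})$ subsets of the sample. For each pair of subsets the objective is piecewise linear in $\E_nw$, so $T_n$ can be computed in polynomial time.

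\begin{assumption}\label{a:rates}
For every fold, every $d\in\{0,1\}$, and every $\epsilon>0$:
\begin{enumerate}
\item[(i)] $\E\1\{|\widehat m-m|>\epsilon\}=o_P(n^{-1/2})$;
\item[(ii)] $\E\{m_d(\widehat\mu_d-\mu_d)^2\}=o_P(1)$;
\item[(iii)] $\E\{|\widehat m-m|\,|\widehat\mu_d-\mu_d|\}=o_P(n^{-1/2})$.
\end{enumerate}
\end{assumption}

LSV assume that the three $L^2(P)$ errors are $o_P(n^{-1/4})$. This implies Assumption \ref{a:rates} by the Markov and Cauchy--Schwarz inequalities. Part (i) also holds if $\widehat m$ is uniformly consistent, however slowly, and part (iii) lets one learner compensate for the other.

To describe the limit of $T_n$ under a fixed null law, let $f_w:=V(w)-\delta_0w$. Let $\G$ be the centered tight Gaussian process on $\W$ with covariance $\E f_wf_{w'}$, and define
\[
M(G):=\sup\{G(w)-G(w'):\ w,w'\in\W,\ \E w=\E w',\ w\vee w'\le e\text{ a.s.}\}.
\]
For a bounded function $h$, we call a sequence of laws \emph{local to this null law in direction $h$} if three conditions hold. The law of $(D,X)$ is unchanged. The first two conditional moments of each $Y(d)$ given $X$ converge in probability to their null values. Finally, $\delta_c(X_c)-h(X_c)/\sqrt n$ is a.s.\ constant. Put $\theta_h(w):=\operatorname{Cov}\{w(X_c),h(X_c)\}$.

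\begin{proposition}\label{p:limit}
Let Assumptions \ref{a:model} and \ref{a:rates} hold.

(a) Under a fixed null law, $T_n\overset d\to M(\G)$. Under a sequence local to it in direction $h$, $T_n\overset d\to M(\G+\theta_h)$.

(b) Under a fixed law for which $\delta_c(X_c)$ is not a.s.\ constant on $\{\Pr(e>0\mid X_c)=1\}$, $T_n\overset P\to\infty$. This covers every fixed alternative with $0<m(X)<1$ a.s.
\end{proposition}

\subsection{A Bootstrap Test}

The limit depends on which boxes have overlap. These need not be estimated, because we keep the penalty in the bootstrap. Let $\widehat\delta_w$ be $\E_n\widehat V(w)/\E_nw$ truncated to $[-1,1]$. Fix $\alpha\in(0,1)$ and a constant $\eta>0$, which may be arbitrarily small. The test is as follows.

\begin{enumerate}
\item Draw iid fair signs $\xi_1,\dots,\xi_n$ and compute
\[
\widehat\G^*(w):=\sqrt n\,\E_n\big[\xi\{\widehat V(w)-\widehat\delta_ww\}\big],\qquad T_n^*:=\widehat M_1(\widehat\G^*).
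\]
\item Let $\nu,\nu^*$ be standard normal and independent of everything else. Let $\widehat q$ be the $1-\alpha$ quantile of $T_n^*+\eta\nu^*$ given the data.
\item Reject $\mathcal H_0$ if $T_n+\eta\nu>\widehat q$.
\end{enumerate}

As in LSV, the learners are not refitted. Define the \emph{region of local overlap} $\mathcal O\subseteq\mathbb R^c$ as the union of all open boxes $B$ for which there is an $\epsilon_B>0$ with $e(X)\ge\epsilon_B$ a.s.\ on $B$. The next proposition is our main result.

\begin{proposition}\label{p:main}
Let Assumptions \ref{a:model} and \ref{a:rates} hold.

(a) Under every sequence of null laws, $\limsup_n\Pr(T_n+\eta\nu>\widehat q)\le\alpha$. Under every fixed null law, $\Pr(T_n+\eta\nu>\widehat q)\to\alpha$.

(b) Under the alternatives of Proposition \ref{p:limit}(b), $\Pr(T_n+\eta\nu>\widehat q)\to1$.

(c) Under a local sequence whose direction $h(X_c)$ is not a.s.\ constant on $\mathcal O$, the rejection probability has a limit strictly greater than $\alpha$.

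(d) Let $\widehat q_0$ be the $1-\alpha$ bootstrap quantile of $T_n^*$. The nonrandomized rule $T_n>\widehat q_0+\eta$ has asymptotic level at most $\alpha$ under every sequence of null laws. The rule $T_n>\widehat q_0$ has asymptotic size $\alpha$ under every fixed null law for which $M(\G)$ is not a.s.\ zero. Both rules satisfy (b).
\end{proposition}

Under common support $\mathcal O=\mathbb R^c$, so part (c) covers every nonconstant direction. The same conclusion can hold far from common support. Let $X_c$ be uniform on $(0,1)$ and $X_c^2/4\le m(X)\le X_c^2/2$. Then $\E\{1/m(X)\}=\infty$, and the efficiency bound for $\delta_0$ is infinite if the conditional outcome variance is bounded below. Yet $\Pr(X_c\in\mathcal O)=1$, so the test has root-$n$ power in every nonconstant direction.

For a fixed law with $0<m<1$, the range of the outcome need not be known; see the end of Appendix A.

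\section{Beyond Local Overlap}

We now ask how small a difference can be detected where overlap fails. The answer depends on how the accuracy of the learners is measured. A bound on $\|\widehat\mu_1-\mu_1\|_{L^2(P)}$ presumes accurate extrapolation to regions with almost no treated units. We use instead the risks that learners minimize:
\[
\mathcal R:=\sum_{d=0}^1\E\Big\{m_d(\widehat\mu_d-\mu_d)^2+\big(\sqrt{\widehat m_d}-\sqrt{m_d}\big)^2\Big\}.
\]
The outcome terms add up to the excess squared prediction error for $Y$. The propensity terms add up to at most the excess log loss for $D$.

\begin{assumption}\label{a:risk}
For every fold, $\mathcal R=o_P(n^{-1/2})$.
\end{assumption}

Under common support this is equivalent to the rate condition of LSV. In general it implies Assumption \ref{a:rates}. Indeed, with $z_d:=|\sqrt{\widehat m_d}-\sqrt{m_d}|$ we have $|\widehat m-m|\le2z_d$ and
\[
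|\widehat m-m|\,|\widehat\mu_d-\mu_d|\le(2\sqrt{m_d}\,z_d+z_d^2)|\widehat\mu_d-\mu_d|\le m_d(\widehat\mu_d-\mu_d)^2+2z_d^2 .
\]

\subsection{Differences the Test Detects}

For a box of positive probability and $K>0$, let
\[
\omega_B(K):=\max\big\{\E\{v(X)\mid B\}:\ 0\le v\le1,\ \E\{e\,v\,\1_B\}\le K/\sqrt n\big\},\qquad\omega_B:=\omega_B(1).
\]
The maximum is attained by selecting the units with the smallest $e$. The function $K\mapsto\omega_B(K)$ is positive and concave. Hence $\omega_B(K)\le K\omega_B$ for $K\ge1$, and the reverse inequality holds for $K\le1$. Under common support, $\omega_B\asymp n^{-1/2}$ for a fixed box.

\begin{proposition}\label{p:upper}
Let Assumptions \ref{a:model} and \ref{a:risk} hold. Suppose that there are $K_n\to\infty$ and boxes $B,B'$, possibly depending on $n$, such that
\[
\delta_B-\delta_{B'}\ge4\{\omega_B(K_n)+\omega_{B'}(K_n)\}.
\]
Then the power of the test tends to one. In particular, this holds if $(\delta_B-\delta_{B'})/(\omega_B+\omega_{B'})\to\infty$.
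\end{proposition}

\subsection{Differences No Test Detects}

Consider any sequence of tests that depend on the sample and the fitted functions. Call it \emph{valid} if its asymptotic level is at most $\alpha$ under all sequences of null laws and fitted functions satisfying Assumptions \ref{a:model} and \ref{a:risk}. Our test is valid. Call a sequence of alternatives $P_n$ \emph{undetectable} if every valid test, when supplied with the true nuisance functions of $P_n$, has $\limsup$ power at most $\alpha$. This includes tests designed with knowledge of $P_n$.

\begin{assumption}\label{a:lower}
(i) Some coordinate $X_0$ of $X$ has a continuous conditional distribution given $X_c$. (ii) The potential outcomes are binary and $\mu_0,\mu_1\in[1/4,3/4]$.
\end{assumption}

Part (i) places us in the setting that motivates LSV, where the controls are richer than $X_c$. It excludes $X_c=X$. With $\inf\emptyset=\infty$, define
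\[
\mathcal L(P):=\inf\big\{\E\{e\,v\}:\ 0\le v(X)\le1,\ b\in\mathbb R,\ \E\{v\mid X_c\}\ge12\,|\delta_c(X_c)-b|\text{ a.s.}\big\}.
\]
Here $v$ marks enough units in each stratum to account for its departure from a common effect $b$. The cost $\E\{ev\}$ is the probability of seeing a marked unit under its less likely treatment.

\begin{proposition}\label{p:lower}
Let $P_n$ satisfy Assumptions \ref{a:model} and \ref{a:lower}. If $\sqrt n\,\mathcal L(P_n)\to0$, then $P_n$ is undetectable.
\end{proposition}

The null laws in the proof share the covariate distribution of $P_n$, and their overlap lies between $e/2$ and $3e/2$. Knowing the overlap up to these factors would therefore not help.

\subsection{Optimality}

In this subsection Assumptions \ref{a:model}, \ref{a:risk}, and \ref{a:lower} are maintained. We first show that the threshold in Proposition \ref{p:upper} is sharp for every design and every pair of disjoint subgroups.

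\begin{proposition}\label{p:groups}
(a) Take any sequence of laws of $(D,X)$, any sequence of disjoint boxes $B,B'$ of positive probability, and any positive $K_n\to0$. There is an undetectable sequence of alternatives with these laws of $(D,X)$ and
\[
\delta_B-\delta_{B'}=\{\omega_B(K_n)+\omega_{B'}(K_n)\}/12 .
\]

(b) Let $X_c$ take at most $J$ values, with $J$ fixed. Suppose that some valid test, supplied with the true nuisance functions, has $\liminf$ power greater than $\alpha$ under $P_n$. Let $P_n'$ have the same law of $(D,X)$, with $\delta_c-\delta_0$ multiplied by a factor that diverges arbitrarily slowly. Then the power of our test under $P_n'$ tends to one.
\end{proposition}

Next, fix the law of $(D,X)$ and a bounded $h$ such that $h(X_c)$ is not a.s.\ constant. No smoothness of $h$ is needed. For $\rho>0$, consider any sequence of alternatives for which
\begin{equation}\label{eq:dir}
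\delta_c(X_c)-n^{-\rho}h(X_c)\ \text{ is a.s.\ constant}.
\end{equation}
Let $F(t\mid x):=\Pr(e\le t\mid X_c=x)$ and $\underline e(x):=\inf\{t:F(t\mid x)>0\}$.

\begin{proposition}\label{p:directions}
(a) If $\rho=1/2$ and $h(X_c)$ is a.s.\ constant on $\{\underline e(X_c)>0\}$, then \eqref{eq:dir} is undetectable.

(b) Suppose that $\log F(t\mid x)/\log t\to\kappa(x)$ uniformly in $x$ as $t\downarrow0$, where $\kappa$ is continuous and bounded away from zero and infinity. Put
\[
\kappa_h:=\sup\big\{k:\ h(X_c)\text{ is not a.s.\ constant on }\{\kappa(X_c)>k\}\big\},\qquad\rho_h:=\frac{\kappa_h}{2(1+\kappa_h)} .
\]
If $\rho<\rho_h$, the power of our test under \eqref{eq:dir} tends to one. If $\rho>\rho_h$, then \eqref{eq:dir} is undetectable.
\end{proposition}

If $\underline e$ is lower semicontinuous, then $\{\underline e>0\}$ and $\mathcal O$ agree up to a null set. Propositions \ref{p:main}(c) and \ref{p:directions}(a) then show that our test has root-$n$ local power in exactly those directions in which any valid test has it.

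In part (b), a larger $\kappa$ means better overlap. If $h(X_c)$ has no atoms, $\kappa_h$ is the essential \emph{supremum} of $\kappa(X_c)$. By contrast, the marginal tail of $e(X)$, which is what matters for the average effect, is governed by the essential infimum.

\section{Conclusions}

Common support is not needed for an omnibus test of treatment-effect heterogeneity with ML nuisance estimates. Clipping the weighted score and subtracting an observable penalty gives a bootstrap test that is valid under any overlap and adapts to the overlap of each subgroup.

Our optimality results concern rates, and the constants are not sharp. We have not studied finite-sample performance. Faster computation and the difference-in-differences and instrumental-variables designs of LSV remain open.

\appendix
\section{Proofs for Section 3}

Stochastic orders refer to the joint law of the data and the multipliers. They are uniform over the weights under consideration. Write $\|w\|:=\E|w(X_c)|$.

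Say that a pointwise measurable class $\mathcal F$ is of \emph{VC type} if, for a constant $A$, its members are bounded by $A$ and its $L^2(Q)$ covering numbers are at most $(A/\epsilon)^A$ for all probability measures $Q$ and all $\epsilon\in(0,1]$. By Corollary 5.1 of \citet{cck}, there is an $A'$ depending only on $A$ such that, for every law and every $\sigma\in(0,1]$,
\begin{equation}\label{eq:max}
\begin{gathered}
\E\sup_{f\in\mathcal F}\sqrt n\,|(\E_n-\E)f|\le A',\\
\E\sup_{f\in\mathcal F,\ \E f^2<\sigma^2}\sqrt n\,|(\E_n-\E)f|\le A'\Big\{\sigma\sqrt{\log(2/\sigma)}+\frac{\log(2/\sigma)}{\sqrt n}\Big\}.
\end{gathered}
\end{equation}

Indicators of boxes are of VC type. So are $\{s/(g\vee s):s\in[0,1/2]\}$ and $\{(s-g)_+:s\in[0,1/2]\}$ for any fixed function $g\ge0$, because their subgraphs are nested. Sums, products, absolute values, and multiplication by bounded scalars or by a fixed bounded function preserve the property. All classes below are built in this way, so their constants depend only on $c$. Pointwise measurability follows by using rational parameters. For classes involving fitted functions, we apply \eqref{eq:max} and Markov's inequality on each fold, conditionally on the other folds.

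Define
\[
\G_n(w):=\sqrt n(\E_n-\E)f_w,\qquad\G_n^*(w):=\sqrt n\,\E_n\xi f_w,\qquad\theta_n(w):=\sqrt n\,\E f_w .
\]
We have $\theta_n(w)=\sqrt n\,\E\{w(\delta_c-\delta_0)\}$, which vanishes under $\mathcal H_0$. Call a sequence of processes $G_n$ \emph{regular} if $\sup_w|G_n(w)|=O_P(1)$ and
\[
\sup_{\|w-w'\|\le\epsilon}|G_n(w)-G_n(w')|
\]
tends to zero in probability as $n\to\infty$ and then $\epsilon\to0$. Since $m_d\gamma_d(w)=w\wedge m_d$,
\[
\E(f_w-f_{w'})^2\le4\E(w-w')^2+\tfrac14\sum_d\E\{m_d|\gamma_d(w)-\gamma_d(w')|\}\le3\|w-w'\| .
\]
Hence $\G_n$ and $\G_n^*$ are regular by \eqref{eq:max}. The three lemmas below hold under Assumptions \ref{a:model} and \ref{a:rates}, along any sequence of laws.

\begin{lemma}\label{l:expand}
(a) $\widehat M_3(\G_n+\theta_n)-o_P(1)\le T_n\le\widehat M_1(\G_n+\theta_n)+o_P(1)$.

(b) $T_n^*$, $\widehat q$, and $\widehat q_0$ are $O_P(1)$.

(c) If $\sup_w|\theta_n(w)|=O(1)$, then $T_n^*=\widehat M_1(\G_n^*)+o_P(1)$.
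\end{lemma}

\begin{proof}
Let $r_w:=\widehat V(w)-V(w)-\beta_w$, which has mean zero given $X$. Up to a function of $X$, it equals
\[
\sum_d(2d-1)\1\{D=d\}\big[(\widehat\gamma_d-\gamma_d)(Y-\mu_d)-\widehat\gamma_d(\widehat\mu_d-\mu_d)\big].
\]
Moreover, $m_d|\widehat\gamma_d-\gamma_d|\le|m_d-\widehat m_d|\widehat\gamma_d+|w\wedge\widehat m_d-w\wedge m_d|\le2|\widehat m-m|$. Thus
\[
\sup_w\E r_w^2\le8\E|\widehat m-m|+2\sum_d\E\{m_d(\widehat\mu_d-\mu_d)^2\}=o_P(1)
\]
by Assumption \ref{a:rates}(i) and (ii). Applying \eqref{eq:max}, and then \eqref{eq:bias} with Assumption \ref{a:rates}(iii), we get
\begin{equation}\label{eq:rem}
|\E_nr_w|+|\E_n\xi r_w|=o_P(n^{-1/2}),\qquad\E_n|\beta_w|\le\widehat C(w)+o_P(n^{-1/2}).
\end{equation}
Now $\sqrt n\,\E_n\widehat V(w)=\G_n(w)+\theta_n(w)+\sqrt n\,\E_n(\delta_0w+\beta_w+r_w)$. The term in $\delta_0$ cancels when $\E_nw=\E_nw'$. This proves (a).

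Next,
\begin{equation}\label{eq:boot}
\widehat\G^*(w)-\G_n^*(w)=\sqrt n\,\E_n\xi r_w+\sqrt n\,\E_n\big[\xi\{\beta_w+(\delta_0-\widehat\delta_w)w\}\big].
\end{equation}
The class $\{\xi(\beta_w+bw):w\in\W,\ |b|\le2\}$ is centered and of VC type, so $\sup_w|\widehat\G^*(w)|=O_P(1)$. Since $0\le T_n^*\le2\sup_w|\widehat\G^*(w)|$, part (b) follows, with Markov's inequality for the quantiles.

For (c), the pair $(0,0)$ has objective value zero. With probability tending to one, both suprema may therefore be restricted to weights with $\widehat C(w)\le n^{-1/4}$. For these weights, \eqref{eq:rem} gives $\E_n|\beta_w|=o_P(1)$ and
\[
|\widehat\delta_w-\delta_0|\,\E_nw\le|\E_n\widehat V(w)-\delta_0\E_nw|=o_P(1).
\]
So the function in braces in \eqref{eq:boot} has empirical $L^1$ norm $o_P(1)$ on each fold. By the first bound in \eqref{eq:max}, applied to $\{|\beta_w+bw|\}$, its population $L^1$ norm is $o_P(1)$ too. Since it is bounded, so is its second moment. The second bound in \eqref{eq:max} now shows that \eqref{eq:boot} is $o_P(1)$ over these weights.
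\end{proof}

Let $C(w):=\E(w-e)_+$ and define the nonrandom functional
\[
M_{n,a}(G):=\sup\big\{G(w)-G(w')-a\sqrt n\,[C(w)+C(w')]:\ w,w'\in\W,\ \E w=\E w'\big\}.
\]
It is $2$-Lipschitz for the supremum norm. Let $\Delta_n$ be the supremum of $|(\E_n-\E)f|$ over all functions $f=|w-w'|$ and $f=(w-e)_+$. Then $\Delta_n=O_P(n^{-1/2})$.

To \emph{rebalance} a pair of weights under $\E$ or $\E_n$ is to scale down the member with the larger mean until the two means agree. This keeps the pair in $\W$ and increases no penalty. It moves that member, in $L^1$ of the chosen measure, by exactly the difference of the means.

\begin{lemma}\label{l:penalty}
If $G_n$ is regular and $a>0$, then $\widehat M_a(G_n)=M_{n,a}(G_n)+o_P(1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Put $w_\epsilon:=(w-\epsilon)_+\in\W$ and $C_n(w):=\E_n(w-e)_+$. By Assumption \ref{a:rates}(i), $\pi_n:=\E_n\1\{|\widehat m-m|>\epsilon\}=o_P(n^{-1/2})$. Since $|\widehat e-e|\le|\widehat m-m|$,
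\begin{equation}\label{eq:shrink}
\widehat C(w_\epsilon)\le C_n(w)+\pi_n,\qquad C_n(w_\epsilon)\le\widehat C(w)+\pi_n .
\end{equation}
Also $\E(w-e)_+^2\le C(w)\le C_n(w)+\Delta_n$. Hence \eqref{eq:max} gives
\begin{equation}\label{eq:small}
\sup\{|C_n(w)-C(w)|:\ C(w)\wedge C_n(w)\le2n^{-1/4}\}=o_P(n^{-1/2}).
\end{equation}

Take a pair $(w,w')$ that is feasible for $M_{n,a}(G_n)$ and has nonnegative objective value. With probability tending to one, all such pairs have $C(w)+C(w')\le n^{-1/4}$. Rebalance $(w_\epsilon,w'_\epsilon)$ under $\E_n$ to obtain $(\widetilde w,\widetilde w')$. Since $|\E_nw_\epsilon-\E_nw_\epsilon'|\le\epsilon+2\Delta_n$, we have $\|\widetilde w-w\|\le2\epsilon+3\Delta_n$. By \eqref{eq:shrink} and \eqref{eq:small}, $\widehat C(\widetilde w)\le C(w)+o_P(n^{-1/2})$. The same bounds hold for $\widetilde w'$. Therefore
\[
M_{n,a}(G_n)-\widehat M_a(G_n)\le2\sup_{\|w-\widetilde w\|\le2\epsilon+3\Delta_n}|G_n(w)-G_n(\widetilde w)|+o_P(1).
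\]

Conversely, take a pair that is feasible for $\widehat M_a(G_n)$ and has nonnegative objective value. With probability tending to one, all such pairs have $\widehat C(w)\le n^{-1/4}$, and so $C_n(w_\epsilon)\le2n^{-1/4}$. Rebalance $(w_\epsilon,w_\epsilon')$ under $\E$. The same distance bound holds, and $C(\widetilde w)\le C(w_\epsilon)\le\widehat C(w)+o_P(n^{-1/2})$ by \eqref{eq:shrink} and \eqref{eq:small}. The same is true of $w'$. Thus the right side of the last display also bounds $\widehat M_a(G_n)-M_{n,a}(G_n)$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{l:boot}
If $\sup_w|\theta_n(w)|=O(1)$, the bounded Lipschitz distance between the bootstrap law of $T_n^*$ and the law of $M_{n,1}(\G_n)$ is $o_P(1)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{l:expand}(c) and \ref{l:penalty} and Markov's inequality, we may replace $T_n^*$ by $M_{n,1}(\G_n^*)$. Choose an $\epsilon$-net of $(\W,\|\cdot\|)$ whose size does not depend on $n$, and let $\Pi_n$ map each weight to a nearest point of the net. By regularity, replacing $\G_n$ and $\G_n^*$ by $\G_n\circ\Pi_n$ and $\G_n^*\circ\Pi_n$ causes an error that vanishes as $n\to\infty$ and then $\epsilon\to0$.

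It remains to compare the same $2$-Lipschitz function of two vectors of fixed dimension. Every subsequence has a further subsequence along which the matrix $(\E f_wf_{w'})$, indexed by the net, converges to some $\Sigma$. The $f_w$ are bounded, their means tend to zero, and their empirical second moments converge in probability to $\Sigma$. By Lindeberg's theorem, the first vector converges in law to $N(0,\Sigma)$. So does the second, conditionally on the data and in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:limit}]
(a) The fixed null law is the case $h=0$. Along a local sequence, $\theta_n=\theta_h$, which is Lipschitz for $\|\cdot\|$. The covariances of the $f_w$ converge to their null values, because they depend only on the law of $(D,X)$ and the first two conditional moments. Lindeberg's theorem and regularity give $\G_n\rightsquigarrow\G$ in $\ell^\infty(\W)$, where $\G$ has $\|\cdot\|$-continuous paths.

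Every sequence of intervals has a subsequence whose indicators converge pointwise to the indicator of an interval. So $(\W,\|\cdot\|)$ is compact. For continuous $G$, the maximizers in $M_{n,a}(G)$ satisfy $C(w)+C(w')\to0$, and their limit points are feasible for $M(G)$. Hence $M_{n,a}(G)\downarrow M(G)$ for every $a>0$. These functionals are uniformly Lipschitz, so the extended continuous mapping theorem gives $M_{n,a}(\G_n+\theta_h)\overset d\to M(\G+\theta_h)$. By Lemma \ref{l:penalty}, both bounds in Lemma \ref{l:expand}(a) have this limit law. So does $T_n$.

(b) Let $B_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. By martingale convergence, for almost every $x$,
\[
\delta_{B_j(x)}\to\delta_c(x),\qquad\Pr\{e=0\mid B_j(x)\}\to\Pr(e=0\mid X_c=x).
\]
Hence there are boxes with $\delta_B-\delta_{B'}>3\{\Pr(e=0\mid B)+\Pr(e=0\mid B')\}$. Let $w=\lambda\1_B/\Pr(B)$ and $w'=\lambda\1_{B'}/\Pr(B')$. As $\lambda\downarrow0$, $C(w)/\lambda\to\Pr(e=0\mid B)$, and likewise for $w'$. So we can fix $\lambda>0$ such that $w,w'\in\W$ and
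\[
b:=\lambda(\delta_B-\delta_{B'})-3\{C(w)+C(w')\}>0 .
\]
Rebalancing under $\E_n$ moves the weights by $o_P(1)$. Also $\widehat C(w)\to C(w)$ and $\widehat C(w')\to C(w')$ in probability. Lemma \ref{l:expand}(a) gives $T_n/\sqrt n\ge b-o_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
(a) Let $\Phi$ be the standard normal distribution function, and let $H_n$ be the distribution function of $M_{n,1}(\G_n)+\eta\nu$. The functions $y\mapsto\Phi((x-y)/\eta)$ are bounded and Lipschitz uniformly in $x$. By Lemma \ref{l:boot}, the bootstrap distribution function of $T_n^*+\eta\nu^*$ is therefore uniformly within $o_P(1)$ of $H_n$. Thus
\begin{equation}\label{eq:quantile}
H_n(\widehat q)=1-\alpha+o_P(1).
\end{equation}
Under $\mathcal H_0$, Lemmas \ref{l:expand}(a) and \ref{l:penalty} give $T_n\le M_{n,1}(\G_n)+o_P(1)$. The $H_n$ are increasing and uniformly Lipschitz, so rejection implies
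\[
H_n\big(M_{n,1}(\G_n)+\eta\nu\big)\ge1-\alpha-o_P(1).
\]
The left side is uniform on $(0,1)$, which proves the first claim.

Under a fixed null law or a local sequence, \eqref{eq:quantile} shows that $\widehat q$ converges in probability to the $1-\alpha$ quantile $q$ of $M(\G)+\eta\nu$. The rejection probability then tends to
\begin{equation}\label{eq:power}
\E\,\Phi\big(\{M(\G+\theta_h)-q\}/\eta\big),
\end{equation}
which equals $\alpha$ when $h=0$.

(b) Combine Proposition \ref{p:limit}(b) with Lemma \ref{l:expand}(b).

(c) Consider the sub-boxes of positive probability of the open boxes that define $\mathcal O$. If $h$ had the same conditional mean on all of them, it would equal that constant a.s.\ on each defining box, by the $\pi$-system argument. Countably many defining boxes cover $\mathcal O$, so $h$ would be a.s.\ constant on $\mathcal O$. Hence two such sub-boxes have different means. Small multiples of their indicators with equal expectations are feasible for $M$, so $M(\theta_h)>0$.

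The feasible set of $M$ is symmetric in $(w,w')$, so $M$ is a continuous seminorm. A centered Gaussian vector gives a symmetric convex set at least as much probability as any translate of that set \citep{anderson}. Applying this to increasing finite subsets of a countable dense set of feasible pairs shows that $M(\G+\theta_h)$ stochastically dominates $M(\G)$. The triangle inequality gives
\[
M(\G+\theta_h)+M(-\G+\theta_h)\ge2\max\{M(\G),M(\theta_h)\}.
\]
A tight centered Gaussian law charges every ball around zero, so $\Pr\{M(\G)<M(\theta_h)\}>0$. Taking expectations gives $\E M(\G+\theta_h)>\E M(\G)$. The two laws therefore differ. Since $\Phi$ is strictly increasing, \eqref{eq:power} exceeds $\alpha$.

(d) Fix $0<\epsilon<\min(\eta/2,1-\alpha)$, and let $q_n$ be the $1-\alpha-\epsilon$ quantile of $M_{n,1}(\G_n)$. Lemma \ref{l:boot} also gives convergence in the L\'evy distance. Hence $\widehat q_0+\epsilon\ge q_n$ with probability tending to one, and
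\[
\Pr(T_n>\widehat q_0+\eta)\le\Pr\{M_{n,1}(\G_n)>q_n\}+o(1)\le\alpha+\epsilon+o(1).
\]
For the second rule, the supremum of a bounded separable Gaussian process can have an atom only at the lower endpoint of its support \citep{tsirelson}. For $M(\G)$ that endpoint is zero. It is not an atom when some feasible $\G(w)-\G(w')$ has positive variance. Thus $T_n$ and the bootstrap law of $T_n^*$ have the same continuous limit law, which gives asymptotic size $\alpha$. Consistency follows as in (b).
\end{proof}

\noindent\emph{Unknown outcome range.} Suppose that the law is fixed, $0<m<1$, $Y$ is bounded and nonconstant, and the $\widehat\mu_d$ are bounded by an unknown constant. Let $\widehat R$ be the range of all the numbers $Y_i$ and $\widehat\mu_d(X_i)$. Use the penalty multiplier $2\widehat R$ in $T_n$, and truncate $\widehat\delta_w$ to $[-2\widehat R,2\widehat R]$. The sample extremes of $Y$ converge to bounds on $\mu_0$ and $\mu_1$. With probability tending to one, therefore, $|\widehat\mu_d(X_i)-\mu_d(X_i)|\le3\widehat R/2$ for all $i$, $|\delta_0|\le2\widehat R$, and $\widehat R$ lies between two positive constants. Lemma \ref{l:expand} then holds with the multipliers $3$ and $1$ in part (a) replaced by positive constants. The fixed-law arguments above do not depend on these values, so asymptotic size $\alpha$ and consistency continue to hold.

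\section{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Write $p=\omega_B(K_n)$ and $p'=\omega_{B'}(K_n)$. Since $\delta_B-\delta_{B'}\le2$, both are at most $1/2$. Set
\[
\lambda:=\frac{K_n}{\sqrt n\,(p+p')},\qquad s:=\frac\lambda{\Pr(B)},\qquad w:=s\1_B,
\]
and define $w'$ from $B'$ in the same way.

We claim that $\Pr(e<s\mid B)\le p$. Otherwise, some $v=b\1\{e<s\}$ with $b<1$ has $\E\{v\mid B\}=p$ and $\E\{ev\1_B\}<\lambda p\le K_n/\sqrt n$. Increasing $b$ slightly then contradicts the definition of $p$. The claim implies $s\le1/2$, because $e\le1/2$. It also implies $C(w)\le\lambda p$. Likewise $w'\in\W$ and $C(w')\le\lambda p'$.

We have $e/2-\widehat e\le(\sqrt e-\sqrt{\widehat e})^2\le\sum_d(\sqrt{m_d}-\sqrt{\widehat m_d})^2$. Hence
\[
(w/2-\widehat e)_+\le\tfrac12(w-e)_++\sum_d\big(\sqrt{m_d}-\sqrt{\widehat m_d}\big)^2 .
\]
By Assumption \ref{a:risk}, $\widehat C(w/2)\le\lambda p/2+O_P(n^{-1/2})$, and similarly for $w'$. Rebalancing $(w/2,w'/2)$ under $\E_n$ moves each weight by at most $3\Delta_n$ in $\|\cdot\|$, so it changes $\theta_n$ by $O_P(1)$. Lemma \ref{l:expand}(a) now yields
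\[
T_n\ge\tfrac12\sqrt n\,\lambda\{\delta_B-\delta_{B'}-3(p+p')\}-O_P(1)\ge K_n/2-O_P(1).
\]
The critical value is $O_P(1)$. The last statement follows from $\omega_B(K)\le K\omega_B$ for $K\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
For large $n$, choose $(v,b)$ feasible for $\mathcal L(P_n)$ with $\E\{ev\}=o(n^{-1/2})$. After multiplying $v$ by a function of $X_c$ with values in $[0,1]$, we may assume that $\E\{v\mid X_c\}=12|\delta_c-b|$. Put $u:=\sqrt v$ and $\sigma(X_c):=\operatorname{sign}(\delta_c-b)$.

\emph{Step 1: balanced signs.} Where $\E\{u\mid X_c=x\}>0$, let
\[
F_u(z\mid x):=\frac{\E\{u\1\{X_0\le z\}\mid X_c=x\}}{\E\{u\mid X_c=x\}},\qquad U:=F_u(X_0\mid X_c).
\]
Elsewhere $u=0$ a.s., and we set $U=0$. By Assumption \ref{a:lower}(i), $F_u(\cdot\mid x)$ is continuous. The probability integral transform then gives, for bounded measurable $k$,
\begin{equation}\label{eq:pit}
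\E\{u\,k(U)\mid X_c\}=\E\{u\mid X_c\}\int_0^1k(z)\,dz .
\end{equation}
Divide $[0,1]$ into $J$ equal intervals. Given $\varepsilon\in\{-1,1\}^J$, let $\varsigma(X)$ equal $\varepsilon_j$ if $U$ is in the first half of interval $j$, and $-\varepsilon_j$ if it is in the second half. By \eqref{eq:pit}, $\E\{\varsigma u\mid X_c\}=0$.

\emph{Step 2: null laws.} Let $d^*=d^*(X)$ be an arm with $m_{d^*}=e$. Define an unconfounded law $Q_\varepsilon$ with binary outcomes by keeping the law of $X$ and the regression $\mu_{1-d^*}$, and setting
\[
m^\varepsilon_{d^*}:=e\,(1+\varsigma u/2),\qquad\mu^\varepsilon_{d^*}:=\mu_{d^*}+(2d^*-1)\,\sigma\,\frac{\varsigma u-v/2}6 .
\]
These are probabilities, since $|\mu^\varepsilon_{d^*}-\mu_{d^*}|\le u/4$. Under $Q_\varepsilon$, the average effect given $X_c$ is
\[
\delta_c+\sigma\,\E\{\varsigma u-v/2\mid X_c\}/6=\delta_c-\sigma|\delta_c-b|=b .
\]
So $Q_\varepsilon$ satisfies $\mathcal H_0$.

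\emph{Step 3: risk.} Use the nuisance functions of $P_n$ as nonrandom fitted functions under $Q_\varepsilon$. The outcome terms in the integrand of $\mathcal R$ add up to at most $(3e/2)(u/4)^2$. Each of the two propensity terms vanishes where $e=0$ and is at most $(eu/2)^2/m_d\le ev/4$ elsewhere. Hence $\mathcal R\le\E\{ev\}=o(n^{-1/2})$ for all $J$ and $\varepsilon$.

\emph{Step 4: mixing.} We have $(1+\varsigma u/2)(\varsigma u-v/2)=\varsigma u(1-v/4)$. It follows that each of the four conditional probabilities of $(D,Y)$ under $Q_\varepsilon$ equals its value under $P_n$ plus $\varsigma u$ times a function that does not depend on $\varepsilon$. The likelihood ratio of one observation is thus of the form $1+\varsigma u\,g(Y,D,X)$.

Let $A_J$ be the event that no two observations with $u>0$ have $U$ in the same interval. On $A_J$, the likelihood ratio of the sample averages to one over $\varepsilon$. By \eqref{eq:pit}, $U$ has no atoms on $\{u>0\}$, so we can choose $J=J_n$ with $\Pr_{P_n}(A_J)\ge1-1/n$. Any test $\psi_n\in[0,1]$ supplied with these fitted functions then satisfies
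\[
\E_{P_n}\psi_n\le\frac1n+2^{-J}\sum_\varepsilon\E_{Q_\varepsilon}\{\psi_n\1_{A_J}\}\le\frac1n+\max_\varepsilon\E_{Q_\varepsilon}\psi_n .
\]
By Steps 2 and 3, the right side has $\limsup$ at most $\alpha$ if the test is valid.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:groups}]
(a) Let $v$ equal the maximizer for $\omega_B(K_n)$ on $B$, the maximizer for $\omega_{B'}(K_n)$ on $B'$, and zero elsewhere. Take binary outcomes with $\mu_0=1/2$ and $\mu_1=1/2+v(\1_B-\1_{B'})/12$. The difference $\delta_B-\delta_{B'}$ is as stated. The pair $(v,0)$ shows that $\mathcal L\le2K_n/\sqrt n$, so Proposition \ref{p:lower} applies.

(b) The proof of Proposition \ref{p:lower} applies along subsequences. So there is a $k\in(0,1]$ with $\mathcal L(P_n)>Jk/\sqrt n$ for all large $n$. Each support point of $X_c$ is a box $B$. If the intervals $\delta_B\pm\omega_B(k)/12$ had a common point $b$, combining the maximizers for the $\omega_B(k)$ would give $\mathcal L(P_n)\le Jk/\sqrt n$. Hence two of the intervals are disjoint, and for these
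\[
\delta_B-\delta_{B'}>\{\omega_B(k)+\omega_{B'}(k)\}/12\ge k(\omega_B+\omega_{B'})/12 .
\]
Under $P_n'$ the left side is multiplied by a diverging factor and the right side is unchanged. Apply Proposition \ref{p:upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:directions}]
Let $p:=24\|h\|_\infty n^{-\rho}$, which is below one for large $n$. Suppose that $h(X_c)$ is a.s.\ constant outside $\{X_c\in S\}$. For $t>0$, define $v=0$ off $S$. On $S$, let $v=p\1\{e\le t\}/F(t\mid X_c)$ if $F(t\mid X_c)\ge p$, and $v=p$ otherwise. Then $0\le v\le1$ and $\E\{v\mid X_c\}=p\1_S$, so $v$ is feasible for $\mathcal L$. Therefore
\begin{equation}\label{eq:L}
\mathcal L(P_n)\le pt+p\Pr\{X_c\in S,\ F(t\mid X_c)<p\}.
\end{equation}

(a) Take $S=\{\underline e=0\}$, on which $F(t\mid x)>0$ for every $t>0$. For fixed $t$, the probability in \eqref{eq:L} tends to zero. Since $t$ is arbitrary, $\mathcal L(P_n)=o(p)=o(n^{-1/2})$. Apply Proposition \ref{p:lower}.

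(b) Let $\rho>\rho_h$. Choose $\kappa_h<k<k'$ with $\rho(1+1/k')>1/2$, and take $S=\{\kappa\le k\}$ and $t=p^{1/k'}$. For large $n$, $F(t\mid x)\ge t^{k'}=p$ on $S$. By \eqref{eq:L}, $\mathcal L(P_n)\le p^{1+1/k'}=o(n^{-1/2})$, so the sequence is undetectable.

Now let $\rho<\rho_h$. Choose $0<k'<k<\kappa_h$ with $\rho<k'/\{2(1+k')\}$. The set $\{\kappa>k\}$ is open, and $h$ is not a.s.\ constant on it. As in the proof of Proposition \ref{p:main}(c), it contains fixed boxes with $\E\{h\mid B\}>\E\{h\mid B'\}$. For small $t$,
\[
\omega_B\le\Pr(e\le t\mid B)+\frac1{t\sqrt n\,\Pr(B)}\le t^{k'}+\frac1{t\sqrt n\,\Pr(B)} .
\]
Taking $t=n^{-1/\{2(1+k')\}}$ gives $\omega_B=o(n^{-\rho})$, and the same holds for $B'$. Since $\delta_B-\delta_{B'}$ is a fixed positive multiple of $n^{-\rho}$, Proposition \ref{p:upper} applies.
\end{proof}

\end{document}
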